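\documentclass{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{enumerate,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\title{On the worst-case rate of convergence of the alternating algorithm for $p$-harmonic functions with $p\le d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{\textsf{Abstract.}}
For the Sobolev spaces of a uniformly overlapping decomposition of a bounded domain in $\mathbb{R}^d$, the alternating algorithm is Schwarz's method for the $p$-Laplace equation. Let $d\ge3$, $1<p\le d$ and $p\ne2$. If $p<2(d-1)/(d-2)$, which is no restriction for $d=3$, we show that the energy error after $n$ sweeps is $O(n^{-2(p-1)/|p-2|})$ for all data of finite energy, and that this exponent is optimal. For $p<2$ it is optimal even for polynomial data in a ball. For limits with bounded gradient, the optimal exponent is $p(p-1)(d-2)/((p-2)(d-p))$ if $2<p<d$, and the worst-case error is $\exp(-n^{1/2+o(1)})$ if $p=d$. The examples for $p>2$ use domains with irregular boundary.
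\end{abstract}

\section{Introduction}

In a uniformly convex Banach space $X$, every closed subspace $M$ has a single-valued metric projection $P_M$. The alternating algorithm computes best approximations from a sum $M_1+\dots+M_m$ by iterating
\[
  T=(I-P_{M_m})\cdots(I-P_{M_1}).
\]
Its basic convergence theorem is due to F.~Deutsch~\cite{Deu} for two subspaces and to A.~Pinkus~\cite{Pin} in general.

\begin{theorem}[Deutsch, Pinkus]
If $X$ is uniformly convex and uniformly smooth and the closed subspaces $M_i$ have a closed sum $M$, then $T^nx\to x-P_Mx$ for every $x\in X$.
\end{theorem}

Pinkus asked how fast this sequence converges. C.~Bargetz and E.~Medjic~\cite{BM} obtained linear convergence for two subspaces of a space which is convex and smooth of power type, provided that
\begin{equation}\label{eq:BM}
  \|x\|^p-\dist(x,M)^p\le\kappa\max_i\big(\|x\|^p-\dist(x,M_i)^p\big)
\end{equation}
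for a suitable exponent $p$. This inequality says that the annihilators are linear Bregman regular. They also showed that linear Bregman regularity can fail in $\ell^3_3$.

We consider Pinkus's question for a classical family of subspaces. Let $X$ carry the norm $\|\nabla v\|_{L^p(\Omega)}$, where $\Omega\subset\mathbb{R}^d$ is a bounded domain, and let $M_i=W^{1,p}_0(\Omega_i)$ for uniformly overlapping open sets $\Omega_i$ covering $\Omega$. Then $T$ is one sweep of Schwarz's alternating method, and the limit $u$ is the $p$-harmonic function with the given boundary values. We write $\Delta_n$ for the error in the energy after $n$ sweeps.

For $p=2$ the convergence is linear; see P.-L.~Lions~\cite{Lio}. For $p\neq2$, polynomial bounds for Schwarz methods were proved by X.-C.~Tai and J.~Xu~\cite{TX}. The best general bounds we know of are those of J.~Park~\cite{Par} for the additive variant. They are $O(n^{-2(p-1)/(2-p)})$ for $p<2$ and $O(n^{-p/(p-2)})$ for $p>2$. Computations show linear convergence instead. This led Y.-J.~Lee and J.~Park~\cite{LP} to prove asymptotic linear convergence of the additive method for planar finite element problems whose solution has nonvanishing gradient. These works on $p\ne2$ allow a source term, which we do not. A related method on finite graphs is analysed in~\cite{GPZ}.

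Our results concern $d\ge3$ and $1<p\le d$, $p\ne2$. Suppose first that $p<2(d-1)/(d-2)$, which always holds if $d=3$ or $p<2$. We prove that
\begin{equation}\label{eq:rateA}
  \Delta_n=O\big(n^{-2(p-1)/|p-2|}\big)
\end{equation}
for all data of finite energy, and that no larger exponent is valid (Theorems~\ref{thm:upperA}, \ref{thm:ball} and~\ref{thm:lower}). For $p>2$ this improves Park's exponent. For $p<2$ the exponent is his, and our contribution is that it cannot be improved even when $\Omega$ is a ball, the $\Omega_i$ are two caps and the initial function is a polynomial.

If $2<p\le d$ and $\nabla u$ is bounded, the convergence is faster and depends on the dimension. For $p<d$ we prove $\Delta_n=O(n^{-\gamma})$ for every $\gamma$ below
\begin{equation}\label{eq:rateB}
  \gamma_*=\frac{p(p-1)(d-2)}{(p-2)(d-p)},
\end{equation}
and for $p=d$ we prove $\Delta_n=O(\exp(-c\sqrt n))$. Neither $\gamma_*$ nor the power $1/2$ can be increased (Theorems~\ref{thm:upperB} and~\ref{thm:lower}). Each of our lower bounds holds along one fixed orbit for all large $n$.

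The upper bounds come from weak forms of~\eqref{eq:BM}. Their reduction to weighted Friedrichs inequalities follows the quasi-norm approach of~\cite{LP}. We prove two such inequalities. One starts from the truncation estimate of L.~Boccardo and T.~Gallou\"et~\cite{BG}, and the other from the Hessian inequality used by S.~Sarsa~\cite{Sar}. For the lower bounds we regard $|\nabla u|^{p-2}$ as a conductivity. We construct solutions for which a well conducting, almost insulated ring crosses the overlap. One step of the algorithm can hardly change the error on such a ring.

Two questions remain open. We do not know whether~\eqref{eq:rateA} holds for $2(d-1)/(d-2)\le p\le d$, although the corresponding lower bound does. Moreover, our examples for $p>2$ have irregular boundary, and the rates may be better in smooth domains.

\section{Preliminaries and Notation}

Throughout, $d\ge3$ and $\Omega\subset\mathbb{R}^d$ is a bounded domain. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In this section the constants depend only on $p$ and $d$.

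\begin{definition}
Open sets $\Omega_1,\dots,\Omega_m\subset\Omega$ form a \emph{uniformly overlapping decomposition} if there are Lipschitz functions $\theta_i\colon\mathbb{R}^d\to[0,1]$ with $\sum_i\theta_i=1$ on $\Omega$ and $\theta_i=0$ on $\Omega\setminus\Omega_i$.
\end{definition}

We fix such a decomposition. Let $X$ be the space of functions on $\Omega$ with gradient in $L^p$, modulo constants, and let $M_i=W^{1,p}_0(\Omega_i)$, extended by zero. Multiplication by $\theta_i$ maps $W^{1,p}_0(\Omega)$ into $M_i$, so the sum of the $M_i$ is the closed subspace $W^{1,p}_0(\Omega)$. For an initial function $v_0\in W^{1,p}(\Omega)$ put
\[
  \mathcal{A}=v_0+W^{1,p}_0(\Omega),\qquad E(v)=\frac1p\int_\Omega|\nabla v|^p .
\]
The minimiser $u$ of $E$ on $\mathcal{A}$ is $p$-harmonic, that is, $\Div J(\nabla u)=0$, where $J(\xi)=|\xi|^{p-2}\xi$. The function $S_iv=(I-P_{M_i})v$ is the minimiser of $E$ on $v+M_i$. We use the notation
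\[
  T=S_m\cdots S_1,\quad v_n=T^nv_0,\quad \Delta(v)=E(v)-E(u),\quad\Delta_n=\Delta(v_n),\quad g=|\nabla u|.
\]

The Bregman distance of $X$ is $D(v,w)=E(v)-E(w)-\int J(\nabla w)\cdot\nabla(v-w)$. Let $V(\xi)=|\xi|^{(p-2)/2}\xi$ and $\Phi(a,t)=(a+t)^{p-2}t^2$. We need the standard equivalences
\begin{equation}\label{eq:equiv}
\begin{aligned}
  \tfrac1p|\xi|^p-\tfrac1p|\zeta|^p-J(\zeta)\cdot(\xi-\zeta)
  &\asymp(J(\xi)-J(\zeta))\cdot(\xi-\zeta)\\
  &\asymp|V(\xi)-V(\zeta)|^2\asymp\Phi(|\zeta|,|\xi-\zeta|);
\end{aligned}
\end{equation}
see~\cite{BL,DE}. The quotient $\Phi(a,t)/t$ increases with $t$, and $\Phi(a,2t)\lesssim\Phi(a,t)$. With $\sigma=\min\{p,2\}$ we have $\Phi(a,\tau t)\le\tau^\sigma\Phi(a,t)$ for $0\le\tau\le1$. For $e\in W^{1,p}_0(\Omega)$, \eqref{eq:equiv} gives
\[
  \Delta(u+e)=D(u+e,u)\asymp Q(e):=\int_\Omega\Phi(g,|\nabla e|).
\]
Moreover, using H\"older's inequality in the second case,
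\begin{align}
  Q(e)&\asymp\int g^{p-2}|\nabla e|^2+\int|\nabla e|^p&&\text{if }p>2,\label{eq:Qbig}\\
  \|\nabla e\|_p^2&\le Q(e)\,\big\|g+|\nabla e|\big\|_p^{2-p}&&\text{if }p<2.\label{eq:Qsmall}
\end{align}

For the comparison principle and the lattice properties of Sobolev spaces we refer to~\cite{HKM}. In particular, if $f\in W^{1,p}(\Omega)$ and $0\le f\le f'\in M_i$, then $f\in M_i$. There is an $\alpha=\alpha(p,d)>0$ such that every $p$-harmonic function $w$ on a ball $B_{2s}$ satisfies
\begin{equation}\label{eq:interior}
  \sup_{B_s}|\nabla w|+s^\alpha[\nabla w]_{C^\alpha(B_s)}
  \lesssim\min\Big\{s^{-d/p}\|\nabla w\|_{L^p(B_{2s})},\ s^{-1}\sup_{B_{2s}}|w|\Big\};
\end{equation}
see~\cite{DiB}. Such a function is smooth where its gradient does not vanish, and it belongs to $W^{2,2}_{\mathrm{loc}}$ if $p<2$; see~\cite{MW,Sar}.

\section{Bregman regularity properties of overlapping decompositions}

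In this section and the next, constants may also depend on $\Omega$, on the decomposition and on $E(v_0)$. The first lemma is a form of~\eqref{eq:BM} in which $\kappa$ varies with the point.

\begin{lemma}\label{lem:decrement}
Let $v=u+e\in\mathcal{A}$ with $e\ne0$, and let $H(e)=\int_\Omega\Phi(g,|e|)$. Then
\[
  \Delta(v)-\Delta(Tv)\gtrsim\sum_i\big(E(v)-E(S_iv)\big)
  \gtrsim\Delta(v)\left(\frac{\Delta(v)}{\Delta(v)+H(e)}\right)^{1/(\sigma-1)}.
\]
\end{lemma}

\begin{proof}
Let $w_0=v$ and $w_i=S_iw_{i-1}$. Both $w_i$ and $S_iv$ are $p$-harmonic in $\Omega_i$, and $v-S_iv\in M_i$. Hence $D(v,w_i)=D(v,S_iv)+D(S_iv,w_i)$. By~\eqref{eq:equiv} and the triangle inequality in $L^2$,
\[
  E(v)-E(S_iv)=D(v,S_iv)\lesssim\|V(\nabla v)-V(\nabla w_i)\|_2^2
  \lesssim\sum_{j=1}^mD(w_{j-1},w_j)=E(v)-E(Tv).
\]
This proves the first inequality. For $0<\tau\le1$ we have
\[
  E(S_iv)\le E(v-\tau\theta_ie)=E(v)-\tau\int J(\nabla v)\cdot\nabla(\theta_ie)+D(v-\tau\theta_ie,v).
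\]
Put $s=|\nabla e|+|e|$. Then $|\nabla(\theta_ie)|\lesssim s$ and $|\nabla v|+s\asymp g+s$. Therefore
\[
  D(v-\tau\theta_ie,v)\lesssim\tau^\sigma\int\Phi(g,s)\lesssim\tau^\sigma(\Delta(v)+H(e)).
\]
Convexity gives $\int J(\nabla v)\cdot\nabla e\ge\Delta(v)$. Summing over $i$, we obtain
\[
  \sum_i\big(E(v)-E(S_iv)\big)\ge\tau\Delta(v)-C\tau^\sigma(\Delta(v)+H(e))
\]
with $C\ge1$. Now choose $\tau$ so that the last term equals $\tau\Delta(v)/2$.
\end{proof}

For $p>2$, the usual Friedrichs inequality gives
\begin{equation}\label{eq:H}
  H(e)\lesssim\int g^{p-2}e^2+Q(e).
\end{equation}
We estimate this integral in two ways, both of which use the equation for $u$. The first rests on the following lemma: where the flux of $u$ is small, $g$ can be large only on a small set.

\begin{lemma}\label{lem:weak}
Let $p\le d$ and $0<a<p/(d-1)$. Let $\eta\colon\Omega\to[0,1]$ be Lipschitz with compact support, and let $F>0$ satisfy $\int g^{p-1}|\nabla\eta|\le F$. Then, for every $\lambda>0$,
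\[
  |\{\eta=1,\ g>\lambda\}|\le C\,(F\lambda^{1-p})^a\int|\nabla\eta|^p,
\]
where $C$ depends only on $p$, $d$, $a$ and $\Omega$.
\end{lemma}

\begin{proof}
Write $a=p(1-\vartheta)/(p-1+\vartheta)$ with $1-p/d<\vartheta<1$. Sobolev's inequality gives
\begin{equation}\label{eq:sob}
  |\{f\ge1\}|^\vartheta\lesssim\int|\nabla f|^p\qquad\text{for }f\in W^{1,p}_0(\Omega).
\end{equation}
For a bounded interval $I$, test the equation for $u$ with $\eta^p\,|I\cap(-\infty,u)|$. This yields
\begin{equation}\label{eq:flux}
  \int_{\{u\in I\}}\eta^pg^p\le pF|I|.
\end{equation}
Let $W=\{\eta=1,\ g>\lambda\}$, and define $w>0$ by $w^{p-1+\vartheta}=K(F\lambda^{1-p})^p$, where the constant $K$ is fixed below. It suffices to prove
\[
  |W|\lesssim w^{1-\vartheta}\int|\nabla\eta|^p .
\]
If $|W|<w$, this follows from~\eqref{eq:sob} with $f=\eta$.

Otherwise let $N=\lfloor|W|/w\rfloor$. By~\eqref{eq:flux}, the distribution of $u$ on $W$ has no atoms. So there are consecutive intervals $I_1,\dots,I_N$ with $|W\cap\{u\in I_j\}|=w$. Again by~\eqref{eq:flux}, each has length at least $\ell=\lambda^pw/(pF)$. Put $\psi_j=(1-\dist(\cdot,I_j)/\ell)^+$. At each point at most three of these functions are positive. Apply~\eqref{eq:sob} to $\eta\,\psi_j(u)$, and~\eqref{eq:flux} to the two intervals on which $\psi_j'\neq0$. We get
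\[
  w^\vartheta\lesssim\int_{\{\psi_j(u)>0\}}|\nabla\eta|^p+\ell^{1-p}F .
\]
Since $\ell^{1-p}F=p^{p-1}w^\vartheta/K$, the last term can be absorbed if $K$ is large. Summation over $j$ gives $Nw^\vartheta\lesssim\int|\nabla\eta|^p$. As $|W|\le2Nw$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:energy}
If $2<p\le d$ and $p<2(d-1)/(d-2)$, then
\[
  \int g^{p-2}e^2\lesssim Q(e)^{p/(2p-2)}\qquad\text{for all }e\in W^{1,p}_0(\Omega).
\]
\end{proposition}

\begin{proof}
Both sides are continuous on $W^{1,p}_0(\Omega)$, so let $0\ne e\in C_c^\infty(\Omega)$ and $Q=Q(e)$. The assumption on $p$ says that $(p-2)/2<(p-1)/d$. We may therefore fix $a<p/(d-1)$ with
\begin{equation}\label{eq:slope}
  \frac{p-2}2<\frac{a(p-1)}{p+a}.
\end{equation}
For $\tau>0$ let $\eta=\min\{1,|e|/\tau\}$. By~\eqref{eq:Qbig} and the Cauchy--Schwarz inequality,
\[
  \int g^{p-1}|\nabla\eta|\lesssim\|g\|_p^{p/2}Q^{1/2}\tau^{-1},\qquad\int|\nabla\eta|^p\lesssim Q\tau^{-p}.
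\]
Define $\lambda_0$ by $\lambda_0^{p-1}=Q^{1/2-1/p}$, and let $\omega(x,y)$ be the measure of $\{|e|>Q^{1/p}x,\ g>\lambda_0y\}$. The boundedness of $\Omega$, the Friedrichs inequality and Lemma~\ref{lem:weak} give
\[
  \omega(x,y)\lesssim\min\big\{1,\ x^{-p},\ x^{-p-a}y^{-a(p-1)}\big\}.
\]
By Fubini's theorem,
\[
  \int g^{p-2}e^2=2(p-2)\,Q^{2/p}\lambda_0^{p-2}\int_0^\infty\!\!\int_0^\infty x^2y^{p-2}\omega(x,y)\,\frac{\mathrm{d}x}x\frac{\mathrm{d}y}y .
\]
By~\eqref{eq:slope} and $p>2$, the point $(2,p-2)$ is interior to the triangle with vertices $(0,0)$, $(p,0)$ and $(p+a,a(p-1))$. Hence our bound for $x^2y^{p-2}\omega(x,y)$ decays exponentially in $|\log x|+|\log y|$, and the double integral is bounded independently of $e$. Finally, $Q^{2/p}\lambda_0^{p-2}=Q^{p/(2p-2)}$.
\end{proof}

The second estimate is a Friedrichs inequality with a power of $g$ as its weight. The threshold $q_0$ below is the one which appears in~\cite[Theorem~1.1]{Sar}.

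\begin{proposition}\label{prop:friedrichs}
Let $p>2$, $q_0=(p-1)(d-2)/(d-1)$ and $q=q_0+\delta$ with $\delta>0$. Then, for all $\varphi\in C_c^\infty(\Omega)$,
\[
  \int g^q\varphi^2\le C\left(1+\frac1{q\delta}+\frac{(q-p+2)^2}{\delta^2}\right)\int g^q|\nabla\varphi|^2,
\]
where $C$ depends only on $p$, $d$ and the diameter of $\Omega$.
\end{proposition}

\begin{proof}
All computations and integrals are on the open set $\{g>0\}$. Put
\[
  h=\log g,\qquad\nu=\nabla u/g,\qquad A=I+(p-2)\,\nu\otimes\nu,\qquad S=\nabla^2u/g .
\]
Write $\nabla h=S\nu=s\nu+b$ with $b\perp\nu$, and let $B$ be the compression of $S$ to $\nu^\perp$. Then $A\nabla h\cdot\nabla h=(p-1)s^2+|b|^2$. The equation for $u$ reads $\tr B=-(p-1)s$, so $|B|^2\ge(p-1)^2s^2/(d-1)$. Differentiating the equation gives $\Div(g^{p-2}A\nabla\partial_ku)=0$. Since $\nabla h=g^{-2}\sum_k\partial_ku\,\nabla\partial_ku$, it follows that
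\[
  \Div(g^{p-2}A\nabla h)=g^{p-2}\big(\tr(SAS)-2A\nabla h\cdot\nabla h\big)
  =g^{p-2}\big(|B|^2+(p-2)|b|^2-(p-1)s^2\big).
\]
Consequently,
\begin{equation}\label{eq:bochner}
\begin{aligned}
  \Div(g^qA\nabla h)&=g^q\big(|B|^2+q|b|^2+(q-p+1)(p-1)s^2\big)\\
  &\ge g^q\big(\delta(p-1)s^2+q|b|^2\big).
\end{aligned}
\end{equation}
From $\Div(g^{p-1}\nu)=0$ and $\partial_\nu\nu=b$ we also get $\Div(g^{p-2}A)=2(p-2)g^{p-2}b$, and so
\begin{equation}\label{eq:drift}
  \Div(g^qA)=g^q\big(2(p-2)b+(q-p+2)A\nabla h\big).
\end{equation}

Let $\eta_j=\min\{1,(h+j)^+\}$. The function $\eta_j\varphi^2$ is Lipschitz with compact support in $\{g>0\}$. Define nonnegative numbers by
\[
  I_1^2=\int\eta_j\varphi^2g^qA\nabla h\cdot\nabla h,\qquad
  I_2^2=\int\eta_j\varphi^2g^q|b|^2,\qquad
  I_3^2=\int g^qA\nabla\varphi\cdot\nabla\varphi .
\]
Multiply~\eqref{eq:bochner} by $\eta_j\varphi^2$ and integrate by parts. As $A\nabla h\cdot\nabla\eta_j\ge0$ and $q\ge\delta$, we obtain $\max\{\delta I_1^2,qI_2^2\}\le2I_1I_3$. Thus, for every $j$,
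\begin{equation}\label{eq:I}
  I_1\le2I_3/\delta,\qquad I_2^2\le4I_3^2/(q\delta).
\end{equation}
Fix $x_0\in\Omega$ and integrate the divergence of $\eta_j\varphi^2g^qA(x-x_0)$. Since $\tr A=d+p-2$, formula~\eqref{eq:drift} gives
\[
  \int\eta_jg^q\varphi^2\lesssim\Big(\int g^q\varphi^2\Big)^{1/2}\big(I_3+I_2+|q-p+2|I_1\big)+\int_{\{-j<h<1-j\}}\varphi^2g^q|\nabla h| .
\]
By~\eqref{eq:I}, $\varphi^2g^q|\nabla h|$ is integrable, so the last term tends to zero as $j\to\infty$. Inserting~\eqref{eq:I} proves the claim.
\end{proof}

\begin{remark}
We have $q_0-(p-2)=(d-p)/(d-1)$. For $p>d$ one may thus take $q=p-2$, and Lemma~\ref{lem:decrement} then gives a geometric rate. This is why we consider only $p\le d$.
\end{remark}

\section{Convergence behaviour of the alternating algorithm}

We use the elementary fact that $0\le\Delta_{n+1}\le\Delta_n-c\Delta_n^{1+1/\gamma}$ implies $\Delta_n=O(n^{-\gamma})$. We write $e_n=v_n-u$ and may assume that $e_n\neq0$. Note that $\Delta_n\le\Delta_0$.

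\begin{theorem}\label{thm:upperA}
Let $1<p\le d$, $p\ne2$ and $p<2(d-1)/(d-2)$. For every uniformly overlapping decomposition of a bounded domain $\Omega$ and every $v_0\in W^{1,p}(\Omega)$,
\[
  \Delta_n=O\big(n^{-2(p-1)/|p-2|}\big).
\]
\end{theorem}

\begin{proof}
If $p>2$, then $H(e_n)\lesssim\Delta_n^{p/(2p-2)}$ by~\eqref{eq:H} and Proposition~\ref{prop:energy}. If $p<2$, then $H(e_n)\le\|e_n\|_p^p\lesssim\Delta_n^{p/2}$ by~\eqref{eq:Qsmall}. In both cases Lemma~\ref{lem:decrement} gives
\[
  \Delta_n-\Delta_{n+1}\gtrsim\Delta_n^{1+|p-2|/(2p-2)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upperB}
Let $2<p\le d$. Consider a uniformly overlapping decomposition of a bounded domain $\Omega$, and a function $v_0\in W^{1,p}(\Omega)$ for which $\nabla u$ is bounded.
\begin{enumerate}[(i)]
\item If $p<d$, then $\Delta_n=O(n^{-\gamma})$ for every $\gamma<\gamma_*$, with $\gamma_*$ as in~\eqref{eq:rateB}.
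\item If $p=d$, then $\Delta_n=O(\exp(-c\sqrt n))$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants may now depend on $\|g\|_\infty$. Let $0<\delta\le1$, $q=q_0+\delta$ and $\vartheta=(p-2)/q\in(0,1)$. Denote by $C_\delta$ the bracket in Proposition~\ref{prop:friedrichs}. Since $g$ is bounded, that proposition extends to $W^{1,p}_0(\Omega)$, and $g^q\lesssim g^{p-2}$. H\"older's inequality and~\eqref{eq:Qbig} give, uniformly in $\delta$,
\begin{equation}\label{eq:interp}
  \int g^{p-2}e_n^2\le\Big(\int g^qe_n^2\Big)^{\vartheta}\Big(\int e_n^2\Big)^{1-\vartheta}
  \lesssim C_\delta\,\Delta_n^{1-(1-\vartheta)(1-2/p)} .
\end{equation}
By~\eqref{eq:H} and Lemma~\ref{lem:decrement}, $\Delta_n=O(n^{-\gamma})$ with $\gamma=pq/((p-2)(q-p+2))$. For $p<d$ this number tends to $\gamma_*$ as $\delta\to0$, which proves~(i).

If $p=d$, then $q-p+2=\delta$. Hence $C_\delta\lesssim1/\delta$ and $(1-\vartheta)(1-2/p)\le\delta$. Put $L_n=1+\log(\Delta_0/\Delta_n)$ and take $\delta=1/L_n$ in~\eqref{eq:interp}. This gives $H(e_n)\lesssim L_n\Delta_n$. By Lemma~\ref{lem:decrement}, $L_{n+1}\ge L_n+c/L_n$, and therefore $L_n^2\ge2cn$.
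\end{proof}

\section{A criterion for slow convergence}

A function $v\in\mathcal{A}$ is a \emph{supersolution} if $\int J(\nabla v)\cdot\nabla\psi\ge0$ for all nonnegative $\psi\in W^{1,p}_0(\Omega)$. Equivalently, $E(v+\psi)\ge E(v)$ for all such $\psi$. Every supersolution satisfies $v\ge u$. For a measurable function $f$, let $Rf$ be the minimiser of $E$ on $\{w\in\mathcal{A}:w\ge f\text{ a.e.}\}$, provided that this set is nonempty. Clearly $Rf$ is a supersolution. The next facts are standard. We include the proof because the sets $\Omega_i$ are not assumed to be regular.

\begin{lemma}\label{lem:order}
Every supersolution $v\ge f$ satisfies $v\ge Rf$. Each $S_i$ preserves the order of $\mathcal{A}$ and maps supersolutions to supersolutions.
\end{lemma}

\begin{proof}
We use the uniqueness of minimisers and the identity
\[
  E(\min\{v,w\})+E(\max\{v,w\})=E(v)+E(w).
\]
For a supersolution $v$ it gives $E(\min\{v,w\})\le E(w)$ for all $w\in\mathcal{A}$. Taking $w=Rf$ proves the first claim. Taking $w=S_iv$ shows that $S_iv\le v$, and hence $S_iv\le RS_iv\le v$. So $RS_iv-S_iv\in M_i$. As $E(RS_iv)\le E(S_iv)$, we conclude that $S_iv=RS_iv$ is a supersolution.

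If $v\le v'$, then $(S_iv-S_iv')^+\le|S_iv-v|+|S_iv'-v'|$, so this function lies in $M_i$. The minimum and the maximum of $S_iv$ and $S_iv'$ thus belong to $v+M_i$ and $v'+M_i$, respectively. By the identity above, both are minimisers. Hence $S_iv\le S_iv'$.
\end{proof}

From now on we always use the uniformly overlapping decomposition
\begin{equation}\label{eq:halves}
  \Omega_1=\Omega\cap\{x_1<1/2\},\qquad\Omega_2=\Omega\cap\{x_1>-1/2\}.
\end{equation}

\begin{definition}
A \emph{crossing curve} is a curve $\Gamma$ of length at most $5$ from a point of $\{x_1\ge3/4\}$ to a point of $\{x_1\le-3/4\}$. Its open $\rho$-neighbourhood is denoted by $\Gamma_\rho$.
\end{definition}

\begin{proposition}\label{prop:slow}
There are $c_0,c_1>0$, depending only on $p$ and $d$, with the following property. Let $\Gamma$ be a crossing curve with $\Gamma_\rho\subset\Omega$, where $0<\rho\le1/4$. Let $\varphi\in W^{1,p}_0(\Omega)$ be nonnegative and equal to $1$ on $\Gamma_\rho$. Suppose that $K\ge2$, $t>0$ and
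\begin{equation}\label{eq:trap}
  Q(s\varphi)<\frac{c_0s^2\rho^d}{K}\,\inf_{\Gamma_\rho}\,(g+s/K)^{p-2}\qquad\text{for }0<s\le t .
\end{equation}
If $v_0$ is a supersolution with $v_0\ge u+t\varphi$, then
\[
  \|v_n-u\|_p\ge c_1\rho^{d/p}\,t\,16^{-n/K}\qquad\text{for all }n .
\]
\end{proposition}

\begin{proof}
Consider the two balls of radius $\rho$ about the endpoints of $\Gamma$. Say that $v$ \emph{has height} $s$ if $v-u\ge s$ on at least half of each ball. We claim that if a supersolution $v$ has height $s\le t$, then $S_iv$ has height $s-h$, where $h=s/K$. Given this, $v_n$ has height $t(1-1/K)^{2n}\ge t\,16^{-n/K}$, and the proposition follows.

Let $W$ be the part of the two balls on which $v-u\ge s$. Put $w=S_iR(u+s\mathbf{1}_W)$ and $e=w-u$. By Lemma~\ref{lem:order}, $w$ is a supersolution and $u\le w\le S_iv$. Since $E(w)\le E(u+s\varphi)$, we have $Q(e)\lesssim Q(s\varphi)$. One of the balls is disjoint from $\Omega_i$, so $e\ge s$ on half of it. If the claim fails, then $e<s-h$ on half of the other ball. In that case
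\[
  f=\min\{(e-s+h)^+,h\}
\]
equals $h$ on half of one ball and $0$ on half of the other.

The function $\psi=\frac h{s-h}\min\{e,s-h\}-f$ is nonnegative and belongs to $W^{1,p}_0(\Omega)$. Hence $\int(J(\nabla w)-J(\nabla u))\cdot\nabla\psi\ge0$. By~\eqref{eq:equiv}, this gives
\begin{equation}\label{eq:Qf}
  Q(f)=\int_{\{s-h<e<s\}}\Phi(g,|\nabla e|)\lesssim\frac h{s-h}\,Q(e)\lesssim\frac{Q(s\varphi)}K .
\end{equation}

For a lower bound, let $\Lambda$ be the largest mean value of $|\nabla f|$ over the balls $B(x,\rho)$ with $x\in\Gamma$. By Poincar\'e's inequality, the means of $f$ over the two end balls are within $C\rho\Lambda$ of $h$ and of $0$. Moving the ball along $\Gamma$ shows that these means differ by at most $5\Lambda$. Thus $\Lambda\ge2ch$ for some $c=c(d)>0$. On a ball $B$ where $\Lambda$ is attained,
\[
  \int_{B\cap\{|\nabla f|\ge ch\}}|\nabla f|\ge ch|B|.
\]
Since $\Phi(a,\tau)/\tau$ increases with $\tau$, it follows that $Q(f)\gtrsim h^2\rho^d\inf_{\Gamma_\rho}(g+h)^{p-2}$. Together with~\eqref{eq:Qf}, this contradicts~\eqref{eq:trap} if $c_0$ is small.
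\end{proof}

\section{Optimality of the rates}

We begin with $p<2$, where good conductors are places at which $g$ is small. Write $x=(x',x_d)$ and let $\Sigma=\{|x'|=1,\ x_d=0\}$. Axially symmetric $p$-harmonic functions with prescribed critical points and indices were recently constructed by M.~Squassina~\cite{Squ}. We need a pointwise bound, for which we give a direct proof.

\begin{lemma}\label{lem:critical}
Let $1<p<2$ and $\beta>0$. There is a polynomial $P$ such that the $p$-harmonic function $u$ in $B(0,2)$ with boundary values $P(x_d)$ satisfies
\[
  0<|\nabla u(x)|\le C\dist(x,\Sigma)^\beta
\]
for all $x\notin\Sigma$ in a neighbourhood of $\Sigma$.
\end{lemma}

\begin{proof}
For $c$ in the unit sphere of $\mathbb{R}^{2N+1}$, let $u_c$ be the $p$-harmonic function with boundary values $\sum_{j=1}^{2N+1}c_jx_d^j$. It is not constant. By uniqueness it depends only on $\zeta=|x'|+ix_d$, which ranges over a half-disc. Its complex gradient $f=f_c=2\partial_\zeta u_c$ is locally in $W^{1,2}$, and $|f|=|\nabla u_c|$. Where $f\ne0$, the $p$-Laplace equation reads
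\[
  p\,f_{\bar\zeta}=(2-p)\operatorname{Re}\big(f_\zeta\,\bar f/f\big)-(d-2)\frac{\operatorname{Re}f}{\operatorname{Re}\zeta}.
\]
Hence $|f_{\bar\zeta}|\le\frac{2-p}p|f_\zeta|+2d|f|$ almost everywhere on the disc $O=\{|\zeta-1|<1/2\}$, and $\frac{2-p}p<1$. The representation theorem of Bers and Nirenberg~\cite{BN} states that such a function has the form
\[
  f=\exp(\omega)\,F\circ\chi .
\]
Here $F$ is holomorphic, $|\omega|\le C$, and $\chi$ is a homeomorphism of $O$ onto the unit disc with $\chi(1)=0$ and $|\chi(\zeta)-\chi(\zeta')|\le C|\zeta-\zeta'|^{a}$. The constants $C$ and $a>0$ depend only on $p$ and $d$. We fix $N\ge\beta/a$.

Take distinct points $\zeta_1,\dots,\zeta_N$ with $|\chi(\zeta_j)|\le1/2$ for every such $\chi$; this holds if they are close to $1$. The map $c\mapsto(f_c(\zeta_j))_j\in\mathbb{C}^N$ is odd. It is continuous by the comparison principle and~\eqref{eq:interior}. By the Borsuk--Ulam theorem it has a zero $c$. The corresponding $F$ is bounded by a constant depending only on $N$, $p$ and $d$. Dividing $F$ by the Blaschke product with zeros $\chi(\zeta_j)$, we obtain
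\[
  |f_c(\zeta)|\le C_N\prod_{j=1}^N|\zeta-\zeta_j|^a\qquad\text{on }O .
\]
Let all $\zeta_j$ tend to $1$ and pass to a limit point $c$. Then $|f_c(\zeta)|\le C_N|\zeta-1|^\beta$, and $|\zeta-1|=\dist(x,\Sigma)$.

The representation is available, with other constants, on every disc compactly contained in the open half-disc. Since $u_c$ is not constant, the zeros of $f_c$ there are isolated.
\end{proof}

\begin{theorem}\label{thm:ball}
Let $d\ge3$, $1<p<2$ and $\gamma>2(p-1)/(2-p)$. Let $\Omega=B(0,2)$ be decomposed as in~\eqref{eq:halves}. There is a polynomial $v_0$ such that $\Delta_n\ge n^{-\gamma}$ for all large $n$.
\end{theorem}

\begin{proof}
Fix a small $\eta>0$ and put $b=(1+(d+1)\eta)/(2-p)>1$. Take $P$ and $u$ from Lemma~\ref{lem:critical} with $\beta=b/\eta$. Choose $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ such that $\varphi=1$ near $\Sigma$ and $g>0$ on the support of $\nabla\varphi$. Then
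\[
  Q(s\varphi)\le s^2\int g^{p-2}|\nabla\varphi|^2\le Cs^2 .
\]
Let $v_0=P(x_d)+L(4-|x|^2)$. For large $L$ this function is concave. It is then a supersolution, because $\Div((\tau+|\nabla v_0|^2)^{(p-2)/2}\nabla v_0)\le0$ for every $\tau>0$. In particular $v_0\ge u$, and after increasing $L$ we have $v_0\ge u+\varphi$.

Since $d\ge3$, the sphere $\Sigma$ contains a half-circle $\Gamma$ which is a crossing curve. For large $n$ set $K=n$, $\rho=n^{-\eta}$ and $t=n^{1-b}$. On $\Gamma_\rho$ we have $g+s/K\lesssim n^{-b}$ for $s\le t$. So the right-hand side of~\eqref{eq:trap} is at least
\[
  cs^2n^{-1-d\eta+b(2-p)}=cs^2n^\eta ,
\]
and~\eqref{eq:trap} holds for large $n$. By~\eqref{eq:Qsmall} and Proposition~\ref{prop:slow},
\[
  \Delta_n\gtrsim\|v_n-u\|_p^2\gtrsim n^{-2(b-1)-2d\eta/p}.
\]
The exponent tends to $-2(p-1)/(2-p)$ as $\eta\to0$.
\end{proof}

Now let $2<p\le d$. Here the conductor will be a ring of small holes with boundary values of alternating sign. Write $x=(y,z)\in\mathbb{R}^2\times\mathbb{R}^{d-2}$ and
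\[
  \mu(s)=\int_s^4\tau^{-(d-1)/(p-1)}\,\mathrm{d}\tau .
\]
The function $\mu(|x|)$ is $p$-harmonic away from the origin, and $\mu(0+)=\infty$. For large $k$ define $r_k$ by $\mu(r_k)=2^k$, and set
\[
  N=k^4,\qquad\delta_k=\frac1{4k^2},\qquad z_k=(1/k,0,\dots,0),\qquad
  c_j=\Big(\cos\frac{\pi j}N,\ \sin\frac{\pi j}N,\ z_k\Big)
\]
for $0\le j<2N$. Note that $r_k$ decays at least exponentially. Let
\begin{gather*}
  Y_k=\{|y|<2,\ |z-z_k|<\delta_k\},\qquad G_k=Y_k\setminus\bigcup_j\overline{B}(c_j,r_k),\\
  Z_k=\{x\in G_k:\dist(x,\partial G_k)\ge r_k\}.
\end{gather*}
The cylinders $Y_k$ have disjoint closures, and $Z_k$ is compact and connected. Given $\varepsilon_k>0$, let $u_k\in W^{1,p}(\mathbb{R}^d)$ be the continuous function which is $p$-harmonic in $G_k$, vanishes outside $Y_k$ and equals $(-1)^j2^k\varepsilon_k$ on $\overline B(c_j,r_k)$.

\begin{lemma}\label{lem:ring}
There is a constant $C=C(p,d)$ such that, for every large $k$, there are a crossing curve $\Gamma$, a radius $\rho\in[k^{-C},1/4]$ and a Lipschitz function $\varphi_k\ge0$, supported in $Z_k$ and equal to $1$ on $\Gamma_\rho$, with
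\begin{gather}
  \int|\nabla u_k|^p\le Ck^42^k\varepsilon_k^p,\qquad\int|\nabla\varphi_k|^p\le k^C,\label{eq:ring1}\\
  \inf_{\Gamma_\rho}|\nabla u_k|>k^{-C}\varepsilon_k,\qquad
  \int|\nabla u_k|^{p-2}|\nabla\varphi_k|^2<k^C2^{-k}\varepsilon_k^{p-2}.\label{eq:ring2}
\end{gather}
\end{lemma}

\begin{proof}
By homogeneity we may take $\varepsilon_k=1$. Let $\ell=\sin(\pi/2N)$. Consecutive balls $\overline B(c_j,\ell)$ touch at the points $m_j=(c_j+c_{j+1})/2$.

\emph{Step 1: the gradient along the ring.} By uniqueness, $u_k$ is odd under reflection in the hyperplane bisecting $c_j$ and $c_{j+1}$. It therefore vanishes on the boundary of the convex sector
\[
  W_j=\{x\in Y_k:|\arg y-\pi j/N|<\pi/2N\}.
\]
We have $B(c_j,\ell)\subset W_j\subset B(c_j,4)$ and $\operatorname{diam}W_j\le5$. The comparison principle gives
\begin{equation}\label{eq:green}
  \mu(|x-c_j|)-\mu(\ell)\le|u_k(x)|\le\mu(|x-c_j|)\qquad\text{in }W_j\cap G_k .
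\end{equation}
In particular $|u_k(x)|\ge\ell-|x-c_j|$ on $B(c_j,\ell)$. As $u_k(m_j)=0$, we get $|\nabla u_k(m_j)|\ge1$.

By a theorem of J.~L.~Lewis~\cite{Lew}, the $p$-capacitary function of a ring between two convex bodies, extended by $1$ to the inner body, has convex superlevel sets. This applies to $2^{-k}|u_k|$ on $W_j$. Thus for $x\in W_j\cap G_k$ there is a unit vector $\nu$ such that $|u_k|\le|u_k(x)|$ on $\{\xi\in W_j:(\xi-x)\cdot\nu\ge0\}$. This set misses the hole. Comparison on it gives $|u_k(\xi)|\le|u_k(x)|\big(1-(\xi-x)\cdot\nu/5\big)$, and hence
\begin{equation}\label{eq:lewis}
  |\nabla u_k(x)|\ge|u_k(x)|/5 .
\end{equation}

Let $\Gamma$ run from $m_0$ to $m_{N-1}$ along the polygon with vertices $c_j$, except that it passes each vertex along the shorter circular arc of radius $\ell/2$. Its length is at most $N\ell(1+\pi/2)<5$, so it is a crossing curve. For $x\in\Gamma$, \eqref{eq:green} gives $|u_k|\le\mu(\ell/4)\le k^C$ on $B(x,\ell/4)\subset G_k$. By~\eqref{eq:interior}, the $C^\alpha$ seminorm of $\nabla u_k$ on $B(x,\ell/8)$ is at most a fixed power of $k$. Hence $|\nabla u_k|\ge1/2$ within distance $k^{-C_1}$ of the points $m_j$, for a suitable $C_1$. At all other points of $\Gamma$ we have $|u_k|\ge k^{-C_1}$, and~\eqref{eq:lewis} applies. Using the H\"older bound once more, we obtain the first part of~\eqref{eq:ring2} with $\rho=k^{-C_2}\le\ell/8$.

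\emph{Step 2: the energy and its decay.} Let $\chi_j$ be the function
\[
  \frac{\mu(|x-c_j|)-\mu(\ell/4)}{\mu(2r_k)-\mu(\ell/4)}
\]
truncated to $[0,1]$, and let $\chi=\sum_j\chi_j$. The denominator is comparable to $2^k$, so $\int|\nabla\chi|^p\lesssim N2^{k(1-p)}$. Comparing $u_k$ with $2^k\sum_j(-1)^j\chi_j$ gives $\int|\nabla u_k|^p\lesssim N2^k$.

Let $\omega(x)$ be the distance from $x$ to the circle $\{|y|=1,\ z=z_k\}$, and let $I(s)=\int_{\{\omega>s\}}|\nabla u_k|^p$. For $s\ge\delta_k/4$ consider the layer $\mathcal{L}=Y_k\cap\{s<\omega<s+1/N\}$. It is a union of circles on which $|y|$ and $z$ are constant. On each of them, $u_k$ has zeros at spacing at most $2\pi/N$. Therefore $\|u_k\|_{L^p(\mathcal{L})}\lesssim N^{-1}\|\nabla u_k\|_{L^p(\mathcal{L})}$. Testing the equation with $u_k\min\{1,N(\omega-s)^+\}$ gives
\[
  I(s+1/N)\le N\int_{\mathcal{L}}|u_k||\nabla u_k|^{p-1}\lesssim I(s)-I(s+1/N).
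\]
So $I$ decreases by a fixed factor in each step of length $1/N$. Since $N\delta_k=k^2/4$, we get $I(\delta_k/2)\lesssim\exp(-ck^2)N2^k$.

\emph{Step 3: the function $\varphi_k$.} Let $\psi=\min\{1,(3-4\omega/\delta_k)^+\}$ and $\varphi_k=\psi-\chi$. This function is nonnegative, is supported in $Z_k$, equals $1$ on $\Gamma_\rho$ and satisfies~\eqref{eq:ring1}. By H\"older's inequality,
\begin{align*}
  \int|\nabla u_k|^{p-2}|\nabla\chi|^2&\lesssim(N2^k)^{1-2/p}(N2^{k(1-p)})^{2/p}=N2^{-k},\\
  \int|\nabla u_k|^{p-2}|\nabla\psi|^2&\lesssim\delta_k^{-2}I(\delta_k/2)^{1-2/p}\lesssim2^{-k}.
\end{align*}
This proves the second part of~\eqref{eq:ring2}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2<p\le d$. For each of the following assertions there are a bounded domain $\Omega$, decomposed as in~\eqref{eq:halves}, a function $v_0\in W^{1,p}(\Omega)$ and a constant $C$ such that the assertion holds for all large $n$.
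\begin{enumerate}[(i)]
\item $\Delta_n\ge n^{-2(p-1)/(p-2)}(\log n)^{-C}$.
\item The gradient of $u$ is bounded, and
\[
  \Delta_n\ge
  \begin{cases}
    n^{-\gamma_*}(\log n)^{-C}&\text{if }p<d,\\
    \exp\big(-\sqrt n\,(\log n)^C\big)&\text{if }p=d.
  \end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\varepsilon_k=k^{-3}2^{-k/p}$ for~(i) and $\varepsilon_k=2^{-k}r_k$ for~(ii). All sums and unions below run over $k\ge k_0$, with $k_0$ large. By~\eqref{eq:ring1}, the function $U=\sum_ku_k$ belongs to $W^{1,p}(\mathbb{R}^d)$.

\emph{Step 1: joining the cylinders.} For $0<\lambda_k<r_{k+1}$, let $A_k$ be the segment from $(0,\lambda_k-2,z_k)$ to $(0,\lambda_k-2,z_{k+1})$. Let $\Omega'$ be the union of all the sets $G_k$ and of the open $\lambda_k$-neighbourhoods of the segments $A_k$. This is a bounded domain contained in $\{|y|<2\}$. The set $\Omega'\cap\partial G_k$ lies within distance $3\max\{\lambda_{k-1},\lambda_k\}$ of the two points $(0,-2,1/k\pm\delta_k,0,\dots,0)$, where $\lambda_{k_0-1}=0$. Let $u$ be the $p$-harmonic function in $U+W^{1,p}_0(\Omega')$. Then $\|\nabla u\|_p\le\|\nabla U\|_p$.

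Fix $k$. We claim that $\nabla u\to\nabla u_k$ uniformly on $Z_k$ as $\lambda_{k-1},\lambda_k\to0$, uniformly in the other radii. Let $Z_k'$ be the $r_k/2$-neighbourhood of $Z_k$. Since $p\le d$, there are Lipschitz functions $\xi\colon\mathbb{R}^d\to[0,1]$ which vanish near the two points above, equal $1$ on $Z_k'$ and have $\|\nabla\xi\|_p$ arbitrarily small. Let $f$ be $u-U$ truncated to $[-1,1]$. If $\lambda_{k-1}$ and $\lambda_k$ are small, the restriction of $\xi f$ to $G_k$ lies in $W^{1,p}_0(G_k)$. Testing the equations for $u$ and $u_k$ with it and subtracting, we obtain
\[
  \int_{G_k}\xi|\nabla f|^p\lesssim\|\nabla U\|_p^{p-1}\|\nabla\xi\|_p .
\]
Hence $\xi f$ is arbitrarily small in $W^{1,p}_0(G_k)$. By~\eqref{eq:interior}, $\nabla u$ is bounded and equicontinuous on $Z_k'$, independently of the radii. It follows that $f$ is uniformly small on a fixed neighbourhood of $Z_k$. There $f=u-u_k$, and equicontinuity shows that $\nabla f$ is uniformly small on $Z_k$. This proves the claim.

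Each radius is constrained by only two values of $k$. We can therefore fix all radii so that, for every $k$, we have $|\nabla u-\nabla u_k|\le1$ on $Z_k$, and~\eqref{eq:ring2} holds with $u$ in place of $u_k$.

\emph{Step 2: the domain.} In case~(i) put $\Omega=\Omega'$. In case~(ii) we have $|u_k|\le r_k$. By~\eqref{eq:interior}, $|\nabla u_k|\lesssim1$ on $Z_k$, and so $|\nabla u|\lesssim1$ there, uniformly in $k$. Comparison with an affine function gives $|u_k|\le x_2+2$ on $G_k$, and then $|u|\le x_2+2$ on $\Omega'$.

Join $Z_k$ to $Z_{k+1}$ by the path which goes straight from $(0,r_k-2,z_k)$ to the first endpoint of $A_k$, follows $A_k$, and goes straight on to $(0,r_{k+1}-2,z_{k+1})$. For every point $x$ of this path, the ball $B(x,x_2+2)$ lies in $\Omega'$, and $|u|\le2(x_2+2)$ on it. By~\eqref{eq:interior}, $|\nabla u(x)|\lesssim1$. Thus, for a large constant $L$, all the sets $Z_k$ lie in one component of the open set $\{x\in\Omega':|\nabla u(x)|<L\}$. Let $\Omega$ be this component.

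\emph{Step 3: the orbit.} In both cases $u\in W^{1,p}(\Omega)$ is $p$-harmonic and $\varphi_k\in W^{1,p}_0(\Omega)$. Put $t_k=2^{-k/(p-2)}\varepsilon_k$. By~\eqref{eq:ring1}, the series $\sum_kt_k\varphi_k$ converges in $W^{1,p}_0(\Omega)$. In the class $\mathcal{A}=u+W^{1,p}_0(\Omega)$ define the supersolution
\[
  v_0=R\Big(u+\sum_kt_k\varphi_k\Big).
\]
For $s\le t_k$, estimates~\eqref{eq:Qbig}, \eqref{eq:ring1} and~\eqref{eq:ring2} give
\[
  Q(s\varphi_k)\lesssim k^Cs^22^{-k}\varepsilon_k^{p-2}.
\]
By the first part of~\eqref{eq:ring2}, condition~\eqref{eq:trap} holds with $t=t_k$ and $K=K_k=2^kk^{-C'}$, for a suitable $C'$ and all large $k$. Proposition~\ref{prop:slow} now gives, for all $n$ and all large $k$,
\begin{equation}\label{eq:final}
  \Delta_n\gtrsim\|v_n-u\|_p^p\gtrsim k^{-C}\,t_k^p\,16^{-pn/K_k}.
\end{equation}

In case~(i) we have $t_k^p=k^{-3p}2^{-2k(p-1)/(p-2)}$. In case~(ii) with $p<d$ we have $r_k\asymp2^{-k(p-1)/(d-p)}$, and hence $t_k^p\asymp2^{-k\gamma_*}$. In these cases use~\eqref{eq:final} with the least admissible $k$ such that $K_k\ge n$. Then $k\asymp\log n$ and $2^k\lesssim n(\log n)^{C'}$, which gives the stated bounds.

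In case~(ii) with $p=d$ we have $r_k=4\exp(-2^k)$. Take the least $k$ with $2^k\ge\sqrt n$. Then $t_k^p\ge\exp(-C\sqrt n)$ and $n/K_k\le\sqrt n\,k^{C'}$, and~\eqref{eq:final} completes the proof.
\end{proof}

\end{document}
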